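\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xs}{x^\star}
\DeclareMathOperator{\dist}{dist}

\title{Round-Optimal Distributed Nash Equilibrium Seeking with Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression shortens the messages of a distributed algorithm but may increase the number of rounds. We quantify this increase for Nash equilibrium (NE) seeking in restricted strongly monotone games over directed graphs. Let $\kappa$ be the condition number, $D$ the diameter, and $\delta$ the mean-square contraction parameter of the compressors. We give an algorithm that reaches accuracy $\varepsilon$ in $O(\kappa D\delta^{-1}\log(1/\varepsilon))$ rounds. It covers all the compressors considered by Chen, Wu, Yi, Huang and Shi, whose bound is at least quadratic in both the number of players and the condition number. No randomized algorithm achieves a better order over this class. For every deterministic contractive compressor, and for many random ones, we then replace the product $D/\delta$ by $(D+1/\delta)\log(2D)$. If such a compressor has $1/\delta\le D^{1-\gamma}$ for a fixed $\gamma>0$, the number of rounds has the optimal order for uncompressed communication.
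\end{abstract}

\section{INTRODUCTION}

In a game played over a network, each cost depends on actions that the player cannot observe. Distributed NE seeking algorithms therefore let the players estimate the joint action by talking to their neighbors. With exact messages, linear convergence was established by Tatarenko et al.\ \cite{TSN} and, on directed graphs, by Bianchi and Grammatico \cite{BG}. Tatarenko and Nedi\'c \cite{TN} obtained faster rates by extrapolation. Luo et al.\ \cite{LRS} used local computation to reduce the communication cost of saddle problems and multiplayer games.

An estimate of the joint action is a long vector, so it is natural to compress it. In optimization, exact convergence is retained by compressing the difference from a reference point \cite{DIANA}, and repeated compression of residuals gives nearly optimal methods with a server \cite{HCYY}. Server-based variational inequalities are treated in \cite{MASHA}.

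The closest work is that of Chen et al.\ \cite{Chen}. Their Theorem 2 states that their algorithm C-DNES converges linearly for unconstrained, restricted strongly monotone games on directed graphs, with biased or unbiased compressors. Its rate corresponds to at least order $n^2(L_m/\mu)^2\log(1/\varepsilon)$ rounds (Remark \ref{r:compare}). Here $n$ is the number of players, $\mu$ the monotonicity constant, and $L_m$ the largest Lipschitz constant of a player. Later work added event triggering \cite{ET} and privacy \cite{DP}. Ren et al.\ \cite{Ren} obtained linear convergence with few bits per message on undirected graphs, and left open how the rate trades off against the compression. Balani et al.\ \cite{BYL} treat unbiased compressors and star-cocoercive games, with a server that forwards messages unchanged.

Two difficulties arise on a multi-hop network. Errors grow when a message is compressed again at each hop. Also, different players evaluate a nonlinear game mapping at different estimates, which creates a bias even when the compressors are unbiased. We overcome both, with the following results.

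\begin{enumerate}
\item For the compressors and games of \cite{Chen}, $O(\kappa D\delta^{-1}\log(1/\varepsilon))$ rounds suffice, where $\kappa\le\sqrt n\,L_m/\mu$. No other logarithm and no spectral quantity of the graph appears. Private constraints are allowed, and $\kappa$ need only measure the coupling between players (Theorem \ref{t:upper}).
\item This order is optimal among all randomized algorithms. The lower bound holds on every graph if the agents' compressors may be dependent. It holds on every graph of bounded out-degree if they are independent, as in \cite{Chen} (Theorem \ref{t:lower}).
\item Under an angle condition that every deterministic contractive compressor satisfies, the costs of distance and compression add, up to a logarithm. Compression by a factor $D^{1-\gamma}$ then costs only a constant factor in rounds (Theorem \ref{t:upper}).
\end{enumerate}

These results concern a new algorithm. Unlike C-DNES, it uses two spanning trees and a common random seed. The origins of its ingredients are given in Remark \ref{r:credit}.

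\textit{Notations:} $\|\cdot\|$ is the Euclidean norm and $\Pi_\Omega$ is the projection onto $\Omega$. For a random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, under the conditioning stated in the text. We write $x_{-i}$ for $x$ without its $i$th block, and $(s)_+=\max\{s,0\}$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

\subsection{Network Model}

There are $n\ge2$ agents on a fixed directed graph $G$. In each synchronous round, every agent may broadcast one message to its out-neighbors. Let $\dist(i,j)$ be the length of a shortest path from $i$ to $j$.

\begin{assumption}\label{a:graph}
$G$ is strongly connected, with diameter $D=\max_{i,j}\dist(i,j)$.
\end{assumption}

Fix a root $o$, an \emph{in-tree} of shortest paths to $o$, and an \emph{out-tree} of shortest paths from $o$. The agents can find these trees by flooding their in-neighbor lists once. This setup is independent of the game and the accuracy, and we do not count it.

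\subsection{Compressors}

Let $N$ be the dimension of the joint action. In round $k$, agent $i$ forms its message from one output of a possibly random map $\cC_i^k:\R^N\to\R^N$. These maps are independent across rounds, but may be dependent across agents. They are \emph{common} if, in each round, all agents apply the same realized map. We often omit the indices.

\begin{assumption}\label{a:comp}
There are $r>0$ and $\delta\in(0,1]$ such that $\E\|\cC_i^k(v)/r-v\|^2\le(1-\delta)\|v\|^2$ for all $i,k,v$.
\end{assumption}

This is one of the two inequalities in \cite[Assumption 2]{Chen}, and we do not need the other. Our additive bound uses the following condition in its place.

\begin{assumption}\label{a:angle}
There is $\omega\ge1$ such that, for all $i,k$ and for $v$ uniform on any sphere centered at $0$, we have $\langle\cC_i^k(v),v\rangle\neq0$ almost surely and $\E\tan^2\angle(\cC_i^k(v),v)\le\omega$.
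\end{assumption}

\begin{claim}\label{c:examples}
\begin{enumerate}
\item A deterministic compressor satisfying Assumption \ref{a:comp}, such as Top-$k$ or norm-sign, satisfies Assumption \ref{a:angle} with $\omega=1/\delta$.
\item Keeping $s\ge3$ random coordinates satisfies Assumption \ref{a:angle} with $\omega=3N/s$.
\item If the sender may redraw its compressor before transmitting, then Assumption \ref{a:comp} yields Assumption \ref{a:angle} with $\omega=2/\delta$, using at most $2/\delta$ draws on average.
\end{enumerate}
\end{claim}
\begin{proof}
See Appendix \ref{ap:claim}.
\end{proof}

The third item is useful for fixed-length codes such as stochastic quantization. Redrawing is not available when the randomness models packet loss or enforces an average bit budget.

\subsection{Problem Statement}

Agent $i$ chooses $x_i$ in a private set $\Omega_i\subseteq\R^{d_i}$ and has a cost $J_i:\R^N\to\R$, where $N=\sum_id_i$. A point of $\Omega=\prod_i\Omega_i$ is a NE if no agent can lower its cost by changing only its own action. Write $F_i=\nabla_{x_i}J_i$ and $F=(F_1,\dots,F_n)$.

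\begin{assumption}\label{a:cvx}
Each $\Omega_i$ is nonempty, closed and convex. Each $J_i(\cdot,x_{-i})$ is convex and continuously differentiable.
\end{assumption}

\begin{assumption}\label{a:mon}
There are a NE $\xs$ and $\mu>0$ with $\langle F(x)-F(\xs),x-\xs\rangle\ge\mu\|x-\xs\|^2$ for all $x\in\Omega$.
\end{assumption}

\begin{assumption}\label{a:lip}
For every $x_i\in\Omega_i$, the map $F_i(x_i,\cdot)$ is $L_{-i}$-Lipschitz on $\R^{N-d_i}$. We put $\Lambda=(\sum_iL_{-i}^2)^{1/2}$ and take $\Lambda>0$.
\end{assumption}

A NE satisfies $\langle F(\xs),x-\xs\rangle\ge0$ on $\Omega$. Hence
\begin{equation}\label{e:mon}
\langle F(x),x-\xs\rangle\ge\mu\|x-\xs\|^2,\qquad x\in\Omega .
\end{equation}
The left side is nonpositive at any NE $x$, so the NE is unique.

\begin{remark}
We assume existence because strong convexity in one's own action does not imply it, contrary to Theorem 1 in the arXiv version of \cite{Chen}. The costs $(x_1-x_2)^2$ and $(x_2-x_1-1)^2$ have no NE on $\R^2$.
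\end{remark}

\section{COMPRESSED OPTIMISTIC NASH EQUILIBRIUM SEEKING}

\subsection{Tracking the Joint Action}

We first explain how the agents learn a fixed \emph{target} $x$, of which agent $i$ knows $x_i$. Let $P_i$ set to zero all blocks except those of $i$ and its in-tree descendants. Each agent $i\ne o$ keeps a reference $u_i=P_iu_i\in\R^N$. Each agent with $\dist(o,i)<D$ keeps a reference $h_i\in\R^N$. References change only through broadcast messages, so out-neighbors can keep exact copies.

Let $a_i$ be the sum of $x_i$, padded with zeros, and the references $u_j$ of the in-tree children of $i$. Agent $i$ estimates the target by
\[
y_{(o)}=a_o,\qquad y_{(i)}=h_j\quad\text{if $j$ is the out-tree parent of $i$.}
\]
Each reference has an input, an ideal value and a position in $\{1,\dots,2D\}$, listed in Table \ref{tab}. An input at position $j$ involves only references at position $j-1$.

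\begin{table}[h]
\centering
\caption{The references of agent $i$}\label{tab}
\begin{tabular}{cccc}\hline
Reference & Input & Ideal value & Position\\\hline
$u_i$ & $a_i$ & $P_ix$ & $D+1-\dist(i,o)$\\
$h_i$ & $y_{(i)}$ & $x$ & $D+1+\dist(o,i)$\\\hline
\end{tabular}
\end{table}

A \emph{refresh} uses $b$ rounds to move a reference $h$ toward its input $a$. Below, $P=P_i$ for the reference $u_i$, and $P$ is the identity for $h_i$. A \emph{slot} consists of $b$ rounds for the $u_i$ followed by $b$ rounds for the $h_i$, with all inputs frozen at the start of the slot. A \emph{stage} is a run of one of the next two protocols, and $\tau$ is its length in rounds. The parameter $\chi\ge1$ is fixed in the next subsection and equals $1$ in the main cases.

\medskip\noindent\textbf{Protocol A (parallel, under Assumption \ref{a:comp}).} Let $b=\lceil5/\delta\rceil$. In each round of a refresh, the agent broadcasts $q$ and updates $h$ by
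\[
q=\cC(a-h),\qquad h\leftarrow h+Pq/r .
\]
Every reference is refreshed in each of $4D+\lceil\log_4\chi\rceil$ slots. Thus
\begin{equation}\label{e:tauA}
\tau=2\lceil5/\delta\rceil\,(4D+\lceil\log_4\chi\rceil).
\end{equation}

\noindent\textbf{Protocol B (pipelined, under Assumption \ref{a:angle}).} Choose an integer $b\ge1$, and put $\Xi=2^{15}D^3\chi^2$ and $S=\lceil\omega\,\Xi^{1/b}\rceil$. Partition the $N$ coordinates into chunks $I_1,\dots,I_S$, possibly empty, of size at most $\lceil N/S\rceil$. A refresh now treats one chunk $I$. In each round the common seed supplies a fresh Haar orthogonal matrix, and $U\in\R^{N\times|I|}$ denotes its first $|I|$ columns. The agent computes
\begin{equation}\label{e:embed}
v=U[a-h]_I,\qquad q=\frac{\|v\|^2}{\langle\cC(v),v\rangle}\,\cC(v),\qquad [h]_I\leftarrow[h]_I+U^\top q,\qquad h\leftarrow Ph,
\end{equation}
with $q=0$ if $v=0$, and broadcasts $q$. A reference at position $j$ refreshes chunk $I_l$ in slot $j+l-1$. We allot $2D+S$ slots, so
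\begin{equation}\label{e:tauB}
\tau=2b\,\big(2D+\lceil\omega\,\Xi^{1/b}\rceil\big).
\end{equation}
The rescaling in \eqref{e:embed} adds at most one scalar to a message. For Top-$k$, norm-sign and norm-scaled quantizers, it is absorbed in values that are sent anyway.

\subsection{Nash Equilibrium Seeking with Debiased Gradients}

The algorithm uses constants $\ell$ and $\chi$ from one of three settings.
\begin{itemize}
\item[(S1)] Proximal steps, with $\ell\ge\Lambda$ and $\chi=1$.
\item[(S2)] Gradient steps, when each $F_i$ is $L_i$-Lipschitz in $x_i$, with $\ell\ge\Lambda+\max_iL_i$ and $\chi=1$.
\item[(S3)] Gradient steps, when $F$ is $L$-Lipschitz on $\R^N$, with $\ell\ge2L$ and $\chi=\sqrt n$. For common compressors one may take $\chi=\sqrt{D+1}$.
\end{itemize}
All three are available under the assumptions of \cite{Chen}. Put $\eta=1/(8\ell)$ and $\kappa=\ell/\mu$. The algorithm does not use $\mu$, so we may decrease $\mu$ and assume $\kappa\ge1$.

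Agent $i$ holds an action $z_i^t$ and, at the start of iteration $t$, an estimate $y_{(i)}^t$. It computes the trial action
\begin{equation}\label{e:trial}
x_i^t=\begin{cases}
\arg\min_{w\in\Omega_i}\big\{J_i(w,y^t_{(i),-i})+\frac1{2\eta}\|w-z_i^t\|^2\big\}&\text{in (S1)},\\[2pt]
\Pi_{\Omega_i}\big(z_i^t-\eta F_i(x_i^{t-1},y^t_{(i),-i})\big)&\text{in (S2) and (S3)}.
\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{Compressed optimistic NE seeking, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Choose $z_i^0\in\Omega_i$. Set $x_i^{-1}=z_i^0$ and set all references to $0$.
\For{$t=0,1,2,\dots$}
\State Compute $x_i^t$ by \eqref{e:trial}.
\State Draw from the common seed an independent $M_t$ with $\PP(M_t=m)=2^{-m-1}$, $m\ge0$.
\For{$m=0,\dots,M_t$}
\State Run one stage with target $x^t$, then set $f_i^m=F_i(x_i^t,y_{(i),-i})$.
\EndFor
\State $g_i^t=2^{M_t}f_i^{M_t}-\sum_{m<M_t}2^mf_i^m$
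\State $z_i^{t+1}=\Pi_{\Omega_i}(z_i^t-\eta g_i^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration takes two stages on average, and the references are never reset. The random number of stages makes $g^t$ an unbiased estimate of $F(x^t)$, even though no agent needs to learn $x^t$ exactly.

\begin{remark}\label{r:credit}
The outer iteration is Popov's method \cite{Popov}, and (S1) is in the spirit of the decoupling in \cite{LRS}. Random truncation is due to McLeish \cite{McL} and Rhee and Glynn \cite{RG}. It was applied to compressed gradients in \cite{ZHL}, whereas here it corrects the point at which the gradient is evaluated. The refresh of Protocol A is the repeated compression of \cite{HCYY}. The map \eqref{e:embed} combines redundant expansions \cite{GVT} with the rotation and rescaling of \cite{DRIVE}. Pipelining on trees is classical \cite{Peleg}.
\end{remark}

\section{CONVERGENCE ANALYSIS}

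We show that a stage contracts a suitable tracking error, and then combine that error with the distance to the NE in one Lyapunov function.

Fix an agent $i$ with out-tree path $o=v_0,\dots,v_l=i$. Put $c_0=0$ and
\[
c_j=\Big(\sum_{\dist(v,o)=D+1-j}\|u_v-P_vx\|^2\Big)^{1/2}\quad(1\le j\le D),\qquad
c_{D+1+j}=\|h_{v_j}-x\|\quad(0\le j<l).
\]
Subtrees rooted at equal depth are disjoint. This has three consequences. The stacked inputs of the references in $c_j$ are at distance $c_{j-1}$ from their ideal values. The last term is $c_{D+l}=\|y_{(i)}-x\|$. Finally, for fixed references, each $c_j$ is $1$-Lipschitz in $x$. Define
\[
\psi_i(x)=\max_jc_j,\qquad \Psi(x)=\Big(\sum_iw_i\psi_i(x)^2\Big)^{1/2},\qquad w_i=\frac1{2n}+\frac{w_i'}2 .
\]
In (S1) and (S2), $w_i'=L_{-i}^2/\Lambda^2$. In (S3), $w'$ is the uniform distribution on a set containing one agent of each out-tree depth. The weights sum to one, so $\Psi$ is $1$-Lipschitz.

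\subsection{Technical lemmas}

\begin{lemma}\label{l:refresh}
Conditionally on the past, a refresh gives $\E\|h^+-a\|^2\le s^2\|h-a\|^2$. In Protocol A, $s=1/8$. In Protocol B, $s=\Xi^{-1/2}$ and the norms are restricted to the chunk.
\end{lemma}
\begin{proof}
Since $Pa=a$ and $Ph=h$, applying $P$ cannot increase the error. In Protocol A the factor is therefore at most $(1-\delta)^b\le e^{-5}<1/64$.

In Protocol B, let $e=[a-h]_I\ne0$. Then $v=Ue$ is uniform on the sphere of radius $\|e\|$. Moreover $q=v+w$, where $w\perp v$ and $\|w\|^2=\|e\|^2\tan^2\angle(\cC(v),v)$. Given $v$ and the compressor, $U$ maps $e^\perp$ onto a uniformly random $(|I|-1)$-dimensional subspace of $v^\perp$. Since $|I|-1\le(N-1)/S$,
\[
\E\|U^\top q-e\|^2=\E\|U^\top w\|^2=\frac{|I|-1}{N-1}\,\E\|w\|^2\le\frac\omega S\|e\|^2\le\Xi^{-1/b}\|e\|^2 .
\]
Apply this in each of the $b$ rounds.
\end{proof}

\begin{lemma}\label{l:stage}
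Conditionally on the past, a stage of either protocol with target $x$ gives $\|\Psi^+(x)\|_{L^2}\le\Psi(x)/(28\chi)$.
\end{lemma}
\begin{proof}
It suffices to prove this for each $\psi_i$. Let $\psi$ be its initial value.

In Protocol A, the references in $c_j$ are within $c_j+c_{j-1}$ of their inputs. By Lemma \ref{l:refresh} and Minkowski's inequality, the values after $m$ and $m+1$ slots satisfy
\[
\|c_j(m+1)\|_{L^2}\le s\|c_j(m)\|_{L^2}+(1+s)\|c_{j-1}(m)\|_{L^2}.
\]
With $s=1/8$, induction on $m$ gives $\|c_j(m)\|_{L^2}\le9^{j-1}4^{-m}\psi$. Bound the maximum of the squares by their sum. For $m=4D+\lceil\log_4\chi\rceil$ this gives
\[
\E(\psi_i^+)^2\le\frac{81^{2D}}{80}16^{-m}\psi^2\le\Big(\frac{81}{256}\Big)^{2D}\frac{\psi^2}{80\chi^2}\le\frac{\psi^2}{784\chi^2}.
\]

In Protocol B, each chunk of a reference is refreshed once, after the same chunk of its input has reached its final value. Summing the squared bounds of Lemma \ref{l:refresh} over the chunks and arguing as above gives
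\[
\|c_j^+\|_{L^2}\le s\psi+(1+s)\|c_{j-1}^+\|_{L^2}.
\]
Since $js\le2Ds\le1$, we obtain $\|c_j^+\|_{L^2}\le((1+s)^j-1)\psi\le4Ds\psi$. Thus $\E(\psi_i^+)^2\le32D^3s^2\psi^2=\psi^2/(1024\chi^2)$.
\end{proof}

\begin{lemma}\label{l:grad}
Before and after every stage, and for every $x\in\Omega$,
\[
\sum_i\|F_i(x_i,y_{(i),-i})-F_i(x)\|^2\le2\ell^2\chi^2\Psi(x)^2 .
\]
\end{lemma}
\begin{proof}
In (S1) and (S2), the sum is at most $\sum_iL_{-i}^2\psi_i^2\le2\Lambda^2\Psi^2$. In (S3), it is at most $L^2\sum_i\psi_i^2\le2nL^2\Psi^2$.

For common compressors, induction over the rounds shows that agents of equal out-tree depth have the same estimate $y$. The vector $(F_i(x_i,y_{-i}))_i$ is within $L\|x-y\|$ of $F(y)$, and hence within $2L\|x-y\|$ of $F(x)$. Summing over at most $D+1$ depths gives the bound $2(D+1)\ell^2\Psi^2$.
\end{proof}

Let $\cF_t$ be the history before iteration $t$, which determines $x^t$. Using the references at that time, put
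\[
E_t=\chi\Psi(x^{t-1}),\qquad B_t=E_t+\|x^t-x^{t-1}\| .
\]
In all settings $x^t=\Pi_\Omega(z^t-\eta p^t)$. In (S1) this holds with $p_i^t=F_i(x_i^t,y^t_{(i),-i})$, by the optimality condition of \eqref{e:trial}. Otherwise $p_i^t=F_i(x_i^{t-1},y^t_{(i),-i})$.

\begin{lemma}\label{l:unbiased}
We have $\E[g^t\mid\cF_t]=F(x^t)$. Conditionally on $\cF_t$ and on any value of $M_t$,
\[
\|g^t-F(x^t)\|_{L^2}\le\frac{\ell B_t}{18},\qquad\|g^t-p^t\|_{L^2}\le\frac{3\ell B_t}2,\qquad\|E_{t+1}\|_{L^2}\le\frac{B_t}{28}.
\]
\end{lemma}
\begin{proof}
Condition on $\cF_t$. Define $f^m$ for all $m\ge0$ by letting the stages with target $x^t$ continue forever. This process is independent of $M_t$. Initially $\Psi(x^t)\le B_t$. After $m+1$ stages, Lemma \ref{l:stage} gives $\|\chi\Psi(x^t)\|_{L^2}\le28^{-m-1}B_t$, which proves the third bound.

By Lemma \ref{l:grad}, the errors $e^m=f^m-F(x^t)$ satisfy $\|e^m\|_{L^2}\le\sqrt2\,\ell\,28^{-m-1}B_t$. The coefficients in $g^t$ sum to one, so
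\[
g^t-F(x^t)=\sum_{m\ge0}2^m\big(\mathbf 1\{M_t=m\}-\mathbf 1\{M_t>m\}\big)e^m .
\]
We have $\sum_m2^m\|e^m\|_{L^2}\le\sqrt2\,\ell B_t/26\le\ell B_t/18$. This proves the first bound and justifies taking expectations term by term. Each term has mean zero, because $\PP(M_t=m)=\PP(M_t>m)$.

Finally, $\|p^t-F(x^t)\|\le\sqrt2\,\ell B_t$. In (S1) this is Lemma \ref{l:grad} at $x^t$, since $\chi=1$. In the other settings, apply Lemma \ref{l:grad} at $x^{t-1}$ and use that $F$ is $\ell$-Lipschitz on $\Omega$. The second bound follows from $\sqrt2+1/18<3/2$.
\end{proof}

\subsection{Main results}

Define
\[
V_t=\|z^t-\xs\|^2+\tfrac12\|z^t-x^{t-1}\|^2+\tfrac12E_t^2,\qquad\beta=\frac1{24\kappa}.
\]
The initialization gives $V_0\le\|z^0-\xs\|^2+\frac12\chi^2\|z^0\|^2$. The next lemma charges each iteration for its random duration.

\begin{lemma}\label{l:main}
$\E[(1+\beta)^{1+M_t}V_{t+1}\mid\cF_t]\le V_t$.
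\end{lemma}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:graph} and \ref{a:cvx}--\ref{a:lip} hold. Run Algorithm \ref{alg} in one of the settings (S1)--(S3), with Protocol A under Assumption \ref{a:comp} or Protocol B under Assumption \ref{a:angle}. Let $T$ be the number of iterations completed in $K$ rounds. Then
\begin{equation}\label{e:rate}
\E\Big[\|z^T-\xs\|^2+\frac1n\sum_i\|y_{(i)}^T-\xs\|^2\Big]\le17\,V_0\Big(1+\frac1{24\kappa}\Big)^{-\lfloor K/\tau\rfloor}.
\end{equation}
For $\varepsilon\le1/2$, the error is thus at most $\varepsilon V_0$ after the following numbers of rounds.
\begin{enumerate}
\item Protocol A: $O\big(\kappa\,(D+\log\chi)\,\delta^{-1}\log(1/\varepsilon)\big)$.
\item Protocol B with $b=\lceil\log_2\Xi\rceil$: $O\big(\kappa\,(D+\omega)\log(2D\chi)\log(1/\varepsilon)\big)$.
\item Protocol B with $b=\lceil4/\gamma\rceil$, if $\omega\le D^{1-\gamma}$ for some $\gamma\in(0,1]$ and $\chi^2\le D+1$: $O\big(\gamma^{-1}\kappa D\log(1/\varepsilon)\big)$.
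\end{enumerate}
Each agent performs $O(\kappa\log(1/\varepsilon))$ gradient or proximal evaluations.
\end{theorem}
\begin{proof}
Let $\nu_t=\sum_{t'<t}(1+M_{t'})$ count the stages before iteration $t$. By Lemma \ref{l:main}, $(1+\beta)^{\nu_t}V_t$ is a nonnegative supermartingale. For an integer $l\ge0$, stop it at the first $t$ with $\nu_t\ge l$. This time is at most $l$, and $\nu_t$ is strictly increasing, so
\[
\sum_t\E[V_t\mathbf 1\{\nu_t=l\}]\le(1+\beta)^{-l}V_0 .
\]
Put $j=\lfloor K/\tau\rfloor$. Then $T=t$ exactly when $\nu_t\le j<\nu_{t+1}$. On $\{\nu_t=l\}$ with $l\le j$, this event has probability $\PP(M_t\ge j-l)=2^{l-j}$ given $\cF_t$. Hence
\[
\E V_T\le\sum_{l=0}^j2^{l-j}(1+\beta)^{-l}V_0\le\frac2{1-\beta}(1+\beta)^{-j}V_0 .
\]
Since $w_i\ge1/(2n)$, the triangle and Cauchy--Schwarz inequalities give
\[
\frac1n\sum_i\|y^t_{(i)}-\xs\|^2\le\big(\sqrt2E_t+\|x^{t-1}-z^t\|+\|z^t-\xs\|\big)^2\le7V_t .
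\]
Now \eqref{e:rate} follows from $16/(1-\beta)\le17$.

As $\ln(1+\beta)\ge1/(25\kappa)$, it suffices to run $\lceil25\kappa\ln(17/\varepsilon)\rceil$ stages. The three bounds follow from \eqref{e:tauA} and \eqref{e:tauB}. In the second, $\Xi^{1/b}\le2$. In the third, $\Xi\le2^{16}D^4$ gives $\Xi^{1/b}\le16D^\gamma$, so $S\le16D$.
\end{proof}

In the second case, an agent transmits in at most $2bS=O(\omega\log(2D\chi))$ rounds of each stage. Its number of messages therefore depends only logarithmically on the diameter.

\begin{remark}\label{r:compare}
We use here the notation of the arXiv version of \cite{Chen}, where $L_m=\max_i(L_i^2+L_{-i}^2)^{1/2}$. The rate there satisfies $\rho(\mathbf A)\ge[\mathbf A]_{11}=1-\mu_F^2/(2L_F^2)$, and $\mu_F/L_F\le\mu/(2nL_m)$. Thus
\[
\frac1{1-\rho(\mathbf A)}\ge8n^2(L_m/\mu)^2
\]
even without compression. In (S1) we may take $\kappa\le\sqrt nL_m/\mu$, so $\kappa D\le n^{3/2}L_m/\mu$. Moreover, with $\epsilon_2=1$, the proof in \cite{Chen} requires $\mu_F^2m_1\le1-c_x\le\delta$, while its constants give $\mu_F^2m_1\ge8C/\delta$. It therefore covers only compressors with relative mean-square error $C\le\delta^2/8$. Our proofs use no result of \cite{Chen}.
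\end{remark}

We turn to the lower bound. The \emph{erasure compressor} returns its argument with probability $\delta$ and returns $0$ otherwise, with one draw per round. It satisfies both inequalities of \cite[Assumption 2]{Chen}, with $r=1$ and $C=1-\delta$. Put $\Delta=1$ if the erasures are common. If they are independent across agents, let $\Delta$ be the maximum out-degree of $G$.

An \emph{admissible algorithm} may know $G$ and all constants, use shared randomness, and perform any measurable computation. Its messages are arbitrary, but are lost when erased. Before each round and after the last, agent $i$ may make up to $Q$ queries. A query $y_{-i}$ returns the whole function $J_i(\cdot,y_{-i})$. At the end, agent $i$ outputs $\hat x_i$. Both C-DNES and Algorithm \ref{alg} are admissible.

\begin{theorem}\label{t:lower}
Fix a strongly connected graph $G$, numbers $\delta\in(0,1]$, $\mu>0$, $\kappa\ge1$, and integers $K,Q\ge1$. There is a dimension $d$ such that, for every admissible $K$-round algorithm, some game with $\Omega_i=\R^d$ and $\xs\neq0$ has
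\[
\E\|\hat x-\xs\|^2\ge10^{-5}\exp\Big(-\frac{216\,\Delta\delta K}{\kappa D}\Big)\|\xs\|^2 .
\]
The game satisfies Assumptions \ref{a:cvx}--\ref{a:lip} with $\Lambda\le\kappa\mu$. Each $J_i$ has Hessian $2\mu I$ in $x_i$, and $F$ is $3\kappa\mu$-Lipschitz.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:lower}.
\end{proof}

\begin{corollary}
Let $\kappa\ge1$ and $\varepsilon\le10^{-10}$. Consider unconstrained games of all dimensions that satisfy Assumptions \ref{a:cvx}--\ref{a:lip} with $\Lambda\le\kappa\mu$, and all compressors that satisfy Assumption \ref{a:comp}. On every strongly connected graph, the optimal number of rounds that guarantees $\E\|\hat x-\xs\|^2\le\varepsilon\|\xs\|^2$ is
\[
\Theta\Big(\frac{\kappa D}{\delta}\log\frac1\varepsilon\Big).
\]
For independent compressors, the same holds up to a factor of the maximum out-degree.
\end{corollary}
\begin{proof}
Theorem \ref{t:upper} in (S1) with $z^0=0$ gives the upper bound. Theorem \ref{t:lower} forces $K\ge\kappa D\ln(10^{-5}/\varepsilon)/(216\Delta\delta)$.
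\end{proof}

With $\delta=\Delta=1$, Theorem \ref{t:lower} shows that order $\kappa D\log(1/\varepsilon)$ rounds are needed even without compression. The third bound of Theorem \ref{t:upper} is therefore optimal for fixed $\gamma$.

\section{AN EXAMPLE}

We compare guarantees analytically and report no simulations. Consider the $n$-player version of the connectivity game simulated in \cite{Chen}:
\[
J_i(x)=i\,(\|x_i\|^2+\mathbf 1^\top x_i+1)+\|x_i-x_{i+1}\|^2,\qquad x_i\in\R^2,\quad x_{n+1}=x_1 .
\]
Its best monotonicity constant lies in $[2,4]$. Also $L_{-i}=2$ and $L_m\ge2n+2$, so (S1) applies with $\kappa=\sqrt n$. Take a directed ring and the Top-$2$ compressor, for which $D=n-1$ and $\omega=1/\delta=n$.

To reduce the error bound by a constant factor, Protocol A needs $O(n^{5/2})$ rounds and Protocol B needs $O(n^{3/2}\log n)$. By Remark \ref{r:compare}, the rate in \cite{Chen} corresponds to at least order $n^4$ rounds, even with exact messages.

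\section{CONCLUSION AND FUTURE WORK}

Under mean-square contraction alone, compressed NE seeking takes $\Theta(\kappa D\delta^{-1}\log(1/\varepsilon))$ rounds. Under an angle condition, distance and compression contribute additively, up to a logarithm. Several questions remain. Our lower bound uses high-dimensional actions, and it leaves a gap for independent compressors on graphs of large degree. We have not shown that the term $\omega$ or the logarithm in Protocol B is necessary. Time-varying graphs would require a way to keep the references consistent when links disappear.

\section{APPENDIX}

\subsection{Proof of Claim \ref{c:examples}}\label{ap:claim}

If $v\ne0$ and $\|\cC(v)/r-v\|^2\le(1-\delta)\|v\|^2$, then $\langle\cC(v),v\rangle>0$. The distance from $v$ to the line through $\cC(v)$ gives $\sin^2\angle(\cC(v),v)\le1-\delta$. Hence $\tan^2\angle(\cC(v),v)\le1/\delta$.

For the second item, $\tan^2\angle(\cC(v),v)$ is a ratio of independent chi-square variables with $N-s$ and $s$ degrees of freedom. Its mean is $(N-s)/(s-2)\le3N/s$.

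For the third, redraw until $\|\cC(v)/r-v\|^2\le(1-\delta/2)\|v\|^2$. By Markov's inequality, a draw fails with probability at most $(1-\delta)/(1-\delta/2)\le1-\delta/2$. Then apply the first argument. \qed

\subsection{Proof of Lemma \ref{l:main}}\label{ap:main}

Write $A=\|x^t-z^t\|$, $R_t=\|z^t-x^{t-1}\|$ and $\alpha=\eta\mu=3\beta\le1/8$.

\textit{A fixed number of stages.} The two projections give
\begin{align*}
2\eta\langle g^t,z^{t+1}-\xs\rangle&\le\|z^t-\xs\|^2-\|z^{t+1}-\xs\|^2-\|z^{t+1}-z^t\|^2,\\
2\eta\langle p^t,x^t-z^{t+1}\rangle&\le\|z^{t+1}-z^t\|^2-A^2-R_{t+1}^2 .
\end{align*}
Add them and use $2\eta\langle g^t-p^t,x^t-z^{t+1}\rangle\le2\eta^2\|g^t-p^t\|^2+R_{t+1}^2/2$. This yields
\[
V_{t+1}\le\|z^t-\xs\|^2-2\eta\langle g^t,x^t-\xs\rangle-A^2+2\eta^2\|g^t-p^t\|^2+\tfrac12E_{t+1}^2 .
\]
Let $\E_m$ denote expectation given $\cF_t$ and $M_t=m$, and put
\[
\zeta_m=-2\eta\langle\E_mg^t-F(x^t),x^t-\xs\rangle .
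\]
By \eqref{e:mon}, Lemma \ref{l:unbiased} and $\frac9{128}+\frac1{1568}\le\frac1{14}$,
\begin{equation}\label{e:step}
\E_mV_{t+1}\le\|z^t-\xs\|^2-2\alpha\|x^t-\xs\|^2-A^2+\tfrac1{14}B_t^2+\zeta_m .
\end{equation}
We have $2\|x^t-\xs\|^2\ge\|z^t-\xs\|^2-2A^2$ and $B_t^2/12\le(E_t^2+R_t^2+A^2)/4$. Therefore
\begin{equation}\label{e:step2}
\E_mV_{t+1}\le(1-\alpha)V_t-\tfrac12A^2+\zeta_m .
\end{equation}

\textit{Averaging over the number of stages.} Put $W=V_t+A^2/2$. Then $B_t^2\le6W$ and $\|x^t-\xs\|^2\le4W$. Lemma \ref{l:unbiased} gives
\[
\sum_m2^{-m-1}\zeta_m=0,\qquad|\zeta_m|\le\frac{B_t\|x^t-\xs\|}{72}\le\frac W8 .
\]
Let $\varrho=\E(1+\beta)^{1+M_t}=(1+\beta)/(1-\beta)$. Subtracting the zero sum above, we get
\[
\sum_m2^{-m-1}(1+\beta)^{1+m}\zeta_m=\sum_m2^{-m-1}\big((1+\beta)^{1+m}-1\big)\zeta_m\le(\varrho-1)\frac W8 .
\]
Multiply \eqref{e:step2} by $2^{-m-1}(1+\beta)^{1+m}$ and sum over $m$. The coefficient of $A^2$ is negative. The coefficient of $V_t$ is at most $1-\alpha+\frac98(\varrho-1)$. This is at most $1$, because $\varrho-1=2\beta/(1-\beta)\le16\alpha/23$. \qed

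\begin{remark}
Protocol A can dispense with the common seed if $D$ is replaced by $D+\log\kappa$ in its bound. Take $M_t=0$ and replace $\chi$ by $\chi\sqrt\kappa$ in the number of slots only. The proofs above then give $|\zeta_0|\le B_t\|x^t-\xs\|/(72\sqrt\kappa)\le\alpha\|x^t-\xs\|^2+B_t^2/2592$. Since $\frac1{14}+\frac1{2592}\le\frac1{12}$, inequality \eqref{e:step} yields $\E[V_{t+1}\mid\cF_t]\le(1-\alpha/2)V_t$.
\end{remark}

\subsection{Proof of Theorem \ref{t:lower}}\label{ap:lower}

We split a bilinear chain, as in \cite{ZHZ}, between two distant agents, as in \cite{Scaman}. Hiding a chain behind flat regions is the method of \cite{WS}, which was recently used for delayed variational inequalities in \cite{CS}. Slowing a chain by random compression appears in \cite{HCYY}. Our flat regions must also preserve restricted strong monotonicity.

\textit{The linear chain.} Label the agents so that $\dist(1,2)=D$. Put $\lambda=\kappa\mu/9$, and define $q\in(0,1)$ by $q^{-1}-q=18/\kappa$. Then $q\ge1/19$ and $\ln(1/q)\le9/\kappa$. Let $Z=\lfloor6\Delta\delta K/D\rfloor$, and choose an even $m$ with $q^{2m-4Z}\le1/2$. Define
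\[
s_j^\star=c\,q^j\big(1-(-q^2)^{m+1-j}\big),\qquad c=(1+q^{2m+2})^{-1}.
\]
The roots of $\lambda z^2+2\mu z-\lambda$ are $q$ and $-1/q$. Hence
\begin{equation}\label{e:chain}
s_0^\star=1,\qquad s^\star_{m+1}=0,\qquad2\mu s_j^\star+\lambda(s^\star_{j+1}-s^\star_{j-1})=0\quad(1\le j\le m).
\end{equation}
For $1\le j\le m$ we have $0<s_j^\star\le2cq^j$, and $s_j^\star\ge cq^j$ when $j$ is even. Put $s_{\min}=\min_{1\le j\le m}s_j^\star$ and $R^2=\sum_{j=1}^m(s_j^\star)^2$. Then $R^2\le4c^2q^2/(1-q^2)$, and
\begin{equation}\label{e:tail}
\sum_{l=Z+1}^{m/2}(s_{2l}^\star)^2\ge\frac{c^2q^{4Z+4}}{2(1-q^4)}\ge\frac{q^{4Z+2}}{16}R^2 .
\end{equation}

\textit{The game.} Choose $\theta>0$ so small that
\begin{equation}\label{e:theta}
\theta\sqrt m\le\tfrac12,\qquad8\theta R\le s_{\min},\qquad2\lambda\theta\sqrt m\,(1+2R/s_{\min})\le\mu .
\end{equation}
Let $d=md'$, with $d'$ chosen below. Split $\{1,\dots,d\}$ into $m$ blocks of size $d'$, and draw $\sigma_j$ uniformly from block $j$, independently. Let the owner $\iota(j)$ be agent $1$ for odd $j$ and agent $2$ for even $j$. Let $s_j(x)$ be coordinate $\sigma_j$ of $x_{\iota(j)}$.

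For $u\ge0$, put $\phi(s,u)=\operatorname{sgn}(s)\min\{|s|,2(|s|-u)_+\}$. This function vanishes for $|s|\le u$ and equals $s$ for $|s|\ge2u$. It differs from $s$ by at most $u$, and it is $2$-Lipschitz in each argument. Set $\phi_0=1$, $\phi_{m+1}=0$ and $\phi_j(x)=\phi(s_j(x),\theta\|x_{\iota(j)}\|)$ for $1\le j\le m$. The costs are
\[
J_i(x)=\mu\|x_i\|^2+\lambda\sum_{1\le j\le m,\ \iota(j)=i}s_j(x)\big(\phi_{j+1}(x)-\phi_{j-1}(x)\big).
\]
The sum is empty for $i>2$. For $i\le2$, the factors $\phi_{j\pm1}$ depend only on the other agent's action, so the Hessian in $x_i$ is $2\mu I$.

The map $x\mapsto(\phi_j(x))_j$ has Lipschitz constant at most $2+2\theta\sqrt m\le3$. The difference operator in $J_i$ has norm at most $2$. Thus we may take $L_{-1}=L_{-2}=6\lambda$ and $L_{-i}=0$ otherwise. It follows that $\Lambda\le9\lambda=\kappa\mu$, and that $F$ has Lipschitz constant at most $2\mu+6\lambda\le3\kappa\mu$.

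Let $\xs$ have $s_j(\xs)=s_j^\star$ and all other coordinates zero, so $\|\xs\|=R$. Let $F^0$ be $F$ with $\phi_j$ replaced by $s_j$ for $1\le j\le m$. By \eqref{e:chain} and skew-symmetry,
\[
F^0(\xs)=0,\qquad\langle F^0(x),x-\xs\rangle=2\mu\|x-\xs\|^2 .
\]
If $\|x-\xs\|\le s_{\min}/2$, then $s_j(x)\ge s_{\min}/2\ge4\theta R\ge2\theta\|x\|$ for all $j$, so $F(x)=F^0(x)$. Otherwise $\|x\|\le(1+2R/s_{\min})\|x-\xs\|$, and \eqref{e:theta} gives
\[
\|F(x)-F^0(x)\|\le2\lambda\theta\sqrt m\,\|x\|\le\mu\|x-\xs\| .
\]
Hence $\xs$ is a NE and Assumption \ref{a:mon} holds.

\textit{What the agents can know.} Fix the erasures and the algorithm's randomness. Give each agent a \emph{level} $p$, initially $0$. Before each batch of queries, agent $i$ first raises $p$ to the largest level among the senders it has just heard, if that is higher. It then adds one to $p$ if $\iota(p+1)=i$. Levels depend only on the erasures, and $\iota(p+1)\ne i$ holds during every query.

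Consider a modified execution in which a query at level $p$ is answered with $\phi_j$ replaced by $0$ for all $j>p$. The answer involves only $\sigma_1,\dots,\sigma_p$, since the term containing $s_{p+1}$ does not belong to $J_i$. By induction, everything held by an agent at level $p$ is a function of $\sigma_1,\dots,\sigma_p$.

Call a query $y$ of agent $1$ or $2$ at level $p$ \emph{bad} if $|s_j(y)|>\theta\|y_{\iota(j)}\|$ for some $j>p$ owned by the other agent. Call the output $\hat x_2$ bad if this inequality holds for some even $j$ above the final level of agent $2$. A vector has at most $\theta^{-2}$ coordinates that exceed $\theta$ times its norm in absolute value. In the modified execution the vector is independent of $\sigma_j$. The probability of any bad query or output is therefore at most
\[
\frac{(2(K+1)Q+1)\,m}{\theta^2d'}.
\]
Choose $d'$ so that this is at most $1/2$. When nothing is bad, the true and modified executions coincide.

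\textit{How fast levels grow.} Let $H$ be the largest number of hops in a walk that starts at agent $1$ and uses unerased transmissions in strictly increasing rounds. By induction, reaching level $p$ requires such a walk through $\iota(1),\dots,\iota(p)$ in order. Thus $H\ge D\lfloor p/2\rfloor$. For every integer $h\ge1$,
\[
\PP(H\ge h)\le\binom Kh(\Delta\delta)^h\le\Big(\frac{e\Delta\delta K}h\Big)^h .
\]
For independent erasures, this is a union bound over walks and rounds. For common erasures, only the rounds need to be chosen. Taking $h=\lfloor6\Delta\delta K\rfloor+1$ shows that, with probability at least $1/2$, all levels are at most $2Z+1$.

\textit{The final error.} With probability at least $1/4$, this level bound holds and nothing is bad. On that event, if $\|\hat x_2\|>2R$, then $\|\hat x-\xs\|\ge R$. Otherwise $|s_j(\hat x)|\le2\theta R\le s_j^\star/4$ for all even $j\ge2Z+2$. In both cases, $\|\hat x-\xs\|^2$ is at least half the sum in \eqref{e:tail}. Consequently,
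\[
\E\|\hat x-\xs\|^2\ge\frac{q^{4Z+2}}{128}R^2\ge\frac{e^{-36Z/\kappa}}{128\cdot361}R^2\ge10^{-5}\exp\Big(-\frac{216\,\Delta\delta K}{\kappa D}\Big)R^2 .
\]
This expectation includes $\sigma$, and $R$ does not depend on $\sigma$. Some fixed $\sigma$ therefore satisfies the bound. \qed

\end{document}
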